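\documentclass[authoryear,preprint,11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\begin{frontmatter}

\title{Exact convergence rates for penalized splines with difference penalties on general knots}
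\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The difference penalty of P-splines is designed for equidistant knots, yet it is also combined with repeated boundary knots and with knots at quantiles of the design. The exact worst-case rate of convergence is determined here for all quasi-uniform knots and for a broad class of loss functions, including the square, Huber, Tukey and check losses. It consists of the familiar variance and bias terms and one new term, which measures how the penalty treats polynomials and is computable from the knots and the penalty parameter. This yields a necessary and sufficient condition for rate optimality. With repeated boundary knots there is an intermediate range for the number of knots in which no penalty parameter is rate-optimal, and an optimally tuned cubic spline with many knots estimates three times the true slope at the boundary. With many quantile knots the rate is governed by the smoothness of the design, and one jump in the design density reduces it to $n^{-3/4}$, even if the regression function is a straight line.
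\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:1}

Suppose that responses $Y_1,\ldots,Y_n$ are recorded at fixed points $x_1,\ldots,x_n\in[0,1]$ according to
\begin{align}
Y_i=f_0(x_i)+\epsilon_i,\quad (i=1,\ldots,n),
\end{align}
with an unknown smooth function $f_0$ and independent, identically distributed errors $\epsilon_i$, which may be heavy-tailed. The P-spline estimator of \citet{EM96} expands $f_0$ in B-splines with $K$ interior knots and penalizes the squared $q$th differences of the coefficients. The penalty is the same whatever the knots are. This makes the method very convenient, and it also makes it possible to attach the penalty to a basis for which it was not intended.

The asymptotic theory of P-splines is almost entirely a theory for equidistant knots. For least-squares estimation, equivalent kernels were obtained by \citet{LR08}, \citet{WSR11} and \citet{XLAR12}. The first of these papers, which concerns splines of degree at most one, also treats quantile knots under a smooth design and finds that the design enters the bias. \citet{Xiao19} derived global rates, which parallel those of \citet{CKO09} for derivative-based penalties. \citet{KVA20} extended these rates to M-type P-splines with general, possibly non-smooth and non-convex, loss functions. The conclusion common to this work is that a suitable penalty parameter gives the optimal rate $n^{-2q/(2q+1)}$ of \citet{Stone82} for functions with $q$ derivatives, provided that there are enough knots.

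Two departures from equidistance are common. The end points are often repeated, as in \citet{DB01}, whereas \citet{EM96,EM10} continue the grid beyond the domain; see also \citet{WO08}. Interior knots are often put at quantiles of the design \citep{RWC03}. \citet{LC22} pointed out that the ordinary difference penalty is not a reliable measure of roughness on unevenly spaced knots, illustrated this numerically and proposed a modified penalty. We are not aware of a result that says when such knots actually cost anything in terms of rates, or how much.

The question arises directly from \citet{KVA20}. Their bias bound rests on an equivalence between the difference and the derivative penalty (their Proposition~1), and their basis is defined with repeated boundary knots. The equivalence is correct for the continued grid. We show below that it fails for repeated knots, although only a few B-splines are affected. One may hope that the rates survive, and more generally ask which knots the difference penalty can tolerate.

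This paper gives a complete answer for quasi-uniform knots. The worst-case squared error over a Sobolev ball has the exact order
\begin{align*}
\frac{d}{n}+d^{-2q}+\Omega(\lambda),
\end{align*}
where $d$ is the effective dimension and $\Omega(\lambda)$ is the squared error made in smoothing the B-spline coefficients of $x,\ldots,x^{q-1}$. Thus, somewhat as in Korovkin's theorem, finitely many polynomials decide the behavior on the whole ball. For the usual choice $q=2$, a straight line decides it. For Lipschitz score functions we prove the lower bound simultaneously for all penalty parameters and all stationary points, so that it applies to every tuning rule.

For repeated boundary knots the rates do not always survive. The best attainable rate is not monotone in $K$: it is optimal for $K\asymp n^{1/(2q+1)}$, deteriorates to $n^{-3/4}$ at $K\asymp n^{1/4}$, and is optimal again from $K\asymp n^{2q/(6q+3)}$ onwards. For a large number of quantile knots we characterize the designs for which the estimator is optimal. All sufficiently smooth designs are among them, so that unequal spacing is not harmful in itself.

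Section~\ref{sec:2} describes the estimators and introduces $\Omega$. Section~\ref{sec:3} contains the general theorems, their application to the two kinds of knots and the extension to a preliminary scale estimate. Section~\ref{sec:4} concludes, and the appendix contains the proofs.

\section{M-type P-splines on general knots}
\label{sec:2}

\subsection{B-splines}

Fix the order $p\ge2$ of the splines and the order $1\le q\le p$ of the penalty. Put $N=K+p$ and consider knots
\begin{align*}
t_1\le\cdots\le t_p=0<t_{p+1}<\cdots<t_N<t_{N+1}=1\le\cdots\le t_{N+p}.
\end{align*}
Let $B_1,\ldots,B_N$ be the associated B-splines of order $p$. The function $B_j$ is nonnegative and supported on $[t_j,t_{j+p}]$, and $\sum_jB_j=1$ on $[0,1]$. We write $s_{\bb}=\sum_j\beta_jB_j$. With $u_j=(j-p)/(K+1)$, the two versions of equidistant knots are the \textit{continued} knots $t_j=u_j$ and the \textit{repeated} knots $t_j=\min\{1,\max\{0,u_j\}\}$. They generate the same space of functions on $[0,1]$, but different bases.

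Let $E_r$ be the average of all products of $r$ out of $p-1$ arguments, with $E_0=1$. By Marsden's identity \citep[Chapter IX]{DB01}, a polynomial $g$ of degree less than $p$ has the B-spline coefficients
\begin{align}
\label{eq:marsden}
\theta_j(g)=\sum_{r=0}^{p-1}\frac{g^{(r)}(y)}{r!}E_r(t_{j+1}-y,\ldots,t_{j+p-1}-y),
\end{align}
where $y$ is arbitrary. In particular, $x^r$ has the coefficients $\theta^{(r)}_j=E_r(t_{j+1},\ldots,t_{j+p-1})$, and the entries of $\bt^{(1)}$ are the Greville abscissae.

\subsection{The estimators}

Let $\Delta\beta_j=\beta_j-\beta_{j-1}$, let $\bP$ be the $(N-q)\times N$ matrix of $\Delta^q$ and let $\bA=\bP^\top\bP$. For a loss function $\rho$ with derivative $\psi$ and for $\lambda\ge0$, an M-type P-spline is $\widehat f=s_{\widehat\bb}$, where $\widehat\bb$ minimizes
\begin{align}
\label{eq:obj}
\mathcal L_n(\bb)=\frac1n\sum_{i=1}^n\rho\{Y_i-s_{\bb}(x_i)\}+\lambda\bb^\top\bA\bb .
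\end{align}
For non-convex $\rho$ we also consider local minimizers and stationary points. We use the abbreviations
\begin{align*}
\mu=\lambda K,\qquad \lambda_K=\lambda K^{1-2q},\qquad d=\max\big\{1,\min\{K,\lambda_K^{-1/(2q)}\}\big\}.
\end{align*}
As $\lambda$ increases from zero, the effective dimension $d$ decreases continuously from $K$ to $1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities that hold for all large $n$, up to constants that do not depend on $n$, $K$ or $\lambda$. For a vector $\bv$ we write $\|\bv\|_K^2=K^{-1}\sum_jv_j^2$.

\subsection{The defect of the penalty}

Let $\bW=(\bI+\mu\bA)^{-1}$ be the smoother of \citet{Whittaker23}. We define the \textit{defect} of the penalty by
\begin{align}
\label{eq:omega}
\Omega(\lambda)=\sum_{r=1}^{q-1}\big\|(\bI-\bW)\bt^{(r)}\big\|_K^2 .
\end{align}
The defect is nondecreasing in $\lambda$. It involves neither the responses nor the loss function, and it is obtained by solving $q-1$ banded systems. It vanishes for $q=1$. It also vanishes for continued knots, because their coefficients, which we denote by $\mathring\theta_j^{(r)}$, are polynomials of degree $r$ in $j$.

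Repeated knots behave differently. For cubic splines the Greville abscissae are $0,\frac13,1,2,3,\ldots$ divided by $K+1$. The second-order difference penalty of the function $x$ therefore equals $\frac49(K+1)^{-2}$, while its derivative penalty is zero. To find the size of the defect, note that the eigenvalues of $\bA$ lie in $[0,4^q]$, so that
\begin{align}
\label{eq:spec}
\frac{\min\{1,\mu\}}{1+4^q}\|\bA\bv\|_K\le\|(\bI-\bW)\bv\|_K\le\min\{1,4^q\mu\}\|\bv\|_K .
\end{align}
Let $p\ge3$ and $q\ge2$. In \eqref{eq:omega} we may replace $\bt^{(r)}$ by $\bt^{(r)}-\mathring\bt^{(r)}$. Only the first and last $p-2$ entries of this vector can be nonzero, and they are $O(K^{-1})$. Its squared norm is thus $O(K^{-3})$. For $\boldsymbol\delta=\bt^{(1)}-\mathring\bt^{(1)}$ we have
\begin{align}
\label{eq:delta}
\delta_j=-\delta_{N+1-j}=\frac{\gamma_j}{K+1},\qquad \gamma_j=\frac{(p-j)(p-j-1)}{2(p-1)},\quad(j=1,\ldots,p-2).
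\end{align}
For large $K$, entry $p-2+q$ of $\bA\boldsymbol\delta$ equals $(-1)^q\delta_{p-2}$, whence $\|\bA\boldsymbol\delta\|_K^2\gtrsim K^{-3}$. Together with \eqref{eq:spec} this proves the following.

\begin{prop}
\label{prop:1}
For repeated knots, $p\ge3$ and $q\ge2$, we have $\Omega(\lambda)\asymp K^{-3}\min\{1,\lambda K\}^2$.
\end{prop}

\section{Asymptotic properties}
\label{sec:3}

\subsection{General knots}

We make one assumption on the design, one on the knots and two on the loss function.
\begin{itemize}
\item[A.1] $K\to\infty$, and the empirical distribution function $Q_n$ of the design satisfies $D_n:=\sup_x|Q_n(x)-Q(x)|=o(K^{-1})$, where $Q$ has a density $w$ on $[0,1]$ that lies between two positive constants.
\item[A.2] For some constant $M_1$ we have $t_{j+1}-t_j\le M_1/K$ for all $j$, and $t_{j+1}-t_j\ge1/(M_1K)$ for $p\le j\le N$.
\item[A.3] $\rho$ is locally absolutely continuous, $0<\E\{\psi(\epsilon_1)^4\}<\infty$, $\E\{\psi(\epsilon_1)\}=0$, and $\E\{\psi(\epsilon_1+t)\}=\xi t+o(t)$ as $t\to0$, for some $\xi>0$.
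\item[A.4] $\E\{\esssup_{|u|\le h}|\psi(\epsilon_1+u)-\psi(\epsilon_1)|^2\}\to0$ as $h\to0$.
\end{itemize}
Assumption A.1 is the design condition of \citet{KVA20}, and A.2 replaces equidistance. It allows the boundary knots to be repeated or not. The fourth moment in A.3 is needed only for the lower bounds, and it places no restriction on the tails of the errors if $\psi$ is bounded. Assumption A.4 holds for every Lipschitz $\psi$, hence for the square, expectile, Huber, Hampel and Tukey losses. For monotone $\psi$ it reduces to mean-square continuity, so that it holds for the check loss when the errors have no atom at zero.

Let $\|\cdot\|_2$ be the norm of $\mathcal L_2([0,1])$. For an arbitrary fixed $M_2>0$, let $\F$ be the Sobolev ball of functions $f$ with $f^{(q-1)}$ absolutely continuous and $\|f\|_2+\|f^{(q)}\|_2\le M_2$. Put
\begin{align*}
R_n(\lambda)=\frac dn+d^{-2q}+\Omega(\lambda).
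\end{align*}

\begin{theorem}
\label{thm:1}
Assume A.1--A.4, and let $\lambda$ be a deterministic sequence for which $d\to\infty$ and $d^2/n\to0$.
\begin{itemize}
\item[(a)] For every sequence of regression functions $f_0\in\F$ there are, with probability tending to one, local minimizers $\widehat f$ of \eqref{eq:obj} such that $\|\widehat f-f_0\|_2^2=O_P(R_n(\lambda))$.
\item[(b)] There are $c>0$ and a sequence $f_0\in\F$ for which these estimators satisfy
\begin{align*}
\Pr\{\|\widehat f-f_0\|_2^2\ge cR_n(\lambda)\}\to1 .
\end{align*}
\end{itemize}
If $\rho$ is convex, both statements hold for every global minimizer.
\end{theorem}

Here $d^{-2q}\asymp\lambda_K+K^{-2q}$, so for $\Omega=0$ part (a) is the known rate for functions with $q$ derivatives \citep{Xiao19,KVA20}. The new information is that the positions of the knots enter through $\Omega$ and in no other way. The reason is that the smoother acts locally. Around each point $f_0$ can be replaced by its Taylor polynomial at a total cost of order $d^{-2q}$, however irregular the knots are, and what remains is the bias for polynomials.

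The penalty parameter is usually selected from the data, and one may wonder whether a good selection can offset a poor choice of knots. The next result shows that the limit of what can be achieved is $R_n^*=\inf_{\lambda\ge0}R_n(\lambda)$.

\begin{theorem}
\label{thm:2}
Assume A.1--A.4.
\begin{itemize}
\item[(a)] Some sequence $\lambda$ satisfies the conditions of Theorem~\ref{thm:1} and $R_n(\lambda)\le2R_n^*$. Moreover,
\begin{align}
\label{eq:best}
R_n^*\asymp n^{-2q/(2q+1)}+K^{-2q}+\inf_{\lambda\ge0}\Big\{\frac dn+\Omega(\lambda)\Big\}\lesssim n^{-2/3}+K^{-2}.
\end{align}
\item[(b)] Let $\psi$ be Lipschitz continuous. There are $c>0$ and a sequence $f_0\in\F$ such that, with probability tending to one, $\|\widehat f-f_0\|_2^2\ge cR_n^*$ holds simultaneously for all $\lambda\ge0$ and all stationary points $\widehat f$ of \eqref{eq:obj}.
\end{itemize}
\end{theorem}

In the setting of part (b), the optimal rate is therefore attainable if and only if
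\begin{align*}
K\gtrsim n^{1/(2q+1)}\qquad\text{and}\qquad\inf_{\lambda\ge0}\{d/n+\Omega(\lambda)\}\lesssim n^{-2q/(2q+1)} .
\end{align*}
The upper bound in \eqref{eq:best} says that, at worst, the estimator has the rate associated with a first-order penalty. This worst case occurs for quite regular knots.

\begin{example}[Displaced knots]
Let $q\ge2$, let $p$ divide $K+1$ and put $t_j=u_j+a_j/(K+1)$, where $a_j=1/2$ if $j\equiv1\pmod p$ and $a_j=0$ otherwise. Then $\|\bt^{(r)}-\mathring\bt^{(r)}\|_K\lesssim K^{-1}$. The sequence $(K+1)(\theta_j^{(1)}-\mathring\theta_j^{(1)})=(1/2-a_j)/(p-1)$ is periodic and not constant, so that $\|\bA\bt^{(1)}\|_K\gtrsim K^{-1}$. By \eqref{eq:spec}, $\Omega(\lambda)\asymp K^{-2}\min\{1,\lambda K\}^2$. For $K\asymp n^{1/3}$ this gives $R_n^*\asymp n^{-2/3}$, for every $q\ge2$.
\end{example}

\subsection{Repeated boundary knots}

The critical range for the number of repeated knots turns out to be
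\begin{align}
\label{eq:window}
K/n^{1/(2q+1)}\to\infty\qquad\text{and}\qquad K/n^{2q/(6q+3)}\to0 .
\end{align}
Let $\widetilde B_1,\widetilde B_2,\ldots$ be the B-splines of order $p$ on the knots $0,\ldots,0,1,2,\ldots$, with $0$ occurring $p$ times, and put $c_p=\int_0^\infty(\sum_{j\le p-2}\gamma_j\widetilde B_j)^2$. For cubic splines the sum equals $\frac13(1-x)_+^3+\frac1{12}(2-x)_+^3$, which gives $c_4=569/2520$.

\begin{theorem}
\label{thm:3}
Assume A.1, A.3 and A.4, and consider repeated knots with $p\ge3$ and $q\ge2$. Then
\begin{align}
\label{eq:rep}
R_n^*\asymp n^{-2q/(2q+1)}+K^{-2q}+\min\{K/n,K^{-3}\}.
\end{align}
Further, let $f_0\in\F$ be fixed and put $S=f_0'(0)^2+f_0'(1)^2$.
\begin{itemize}
\item[(a)] Suppose that \eqref{eq:window} holds, $S>0$ and $\psi$ is Lipschitz continuous. For some $c>0$, with probability tending to one, all stationary points for all $\lambda\ge0$ satisfy $\|\widehat f-f_0\|_2^2\ge c\min\{K/n,K^{-3}\}$.
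\item[(b)] If \eqref{eq:window} holds and $\lambda_K\asymp n^{-2q/(2q+1)}$, the estimators of Theorem~\ref{thm:1} satisfy
\begin{align*}
K^3\|\widehat f-f_0\|_2^2\xrightarrow{P}c_pS .
\end{align*}
\item[(c)] If $K/n^{1/(2q+1)}\to\infty$ and $\lambda_K\asymp n^{-2q/(2q+1)}$, the same estimators satisfy
\begin{align*}
\widehat f\,'(0)\xrightarrow{P}(p-1)f_0'(0)\qquad\text{and}\qquad\widehat f\,'(1)\xrightarrow{P}(p-1)f_0'(1).
\end{align*}
\end{itemize}
\end{theorem}

For $K\asymp n^\kappa$, the rate \eqref{eq:rep} is optimal exactly when $\kappa=1/(2q+1)$ or $\kappa\ge2q/(6q+3)$. The gap is $1/5<\kappa<4/15$ for $q=2$ and $1/7<\kappa<2/7$ for $q=3$. Inside the gap, a penalty with $\lambda K\le1$ leaves a variance of order $K/n$. A stronger penalty straightens the first and last few coefficients and thereby bends the curve, by an amount of order $K^{-1}$ on an interval of length of order $K^{-1}$. The better of these two options is worst at $\kappa=1/4$.

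As a concrete case take $p=4$, $q=2$, the square loss, $f_0(x)=x$, $K\asymp n^{1/4}$ and $\lambda\asymp n^{-1/20}$. These choices satisfy the conditions of Theorem~1 of \citet{KVA20}, which gives the bound $O_P(n^{-4/5})$, whereas by part (b) the error with repeated knots is of exact order $n^{-3/4}$. That theorem should therefore be read with continued knots. Beyond the gap the bend is too narrow to affect the $\mathcal L_2$ rate. Part (c) shows that it is nevertheless still present, and that a cubic spline triples the slope at each end point.

\subsection{Quantile knots}

Now let $t_{p+k}=Q_n^{-1}\{k/(K+1)\}$ for $k=1,\ldots,K$. The outer knots may be repeated, or placed in any other way with spacings $O(K^{-1})$. Write $\varphi=Q^{-1}$ and let
\begin{align*}
\omega(h)=\sup_{0<a\le\min\{h,1/(2q)\}}\Big[\int_0^{1-2qa}\Big\{\sum_{i=0}^{2q}(-1)^i\binom{2q}{i}\varphi(u+ia)\Big\}^2du\Big]^{1/2}
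\end{align*}
be its $\mathcal L_2$ modulus of smoothness of order $2q$. For $0<\alpha<2q$, the condition $\omega(h)=O(h^\alpha)$ means that $\varphi$ belongs to the Besov space $B^\alpha_{2,\infty}([0,1])$.

\begin{theorem}
\label{thm:4}
Assume A.1, and consider quantile knots with $q\ge2$. Then A.2 holds for large $n$, and for every $\alpha\in[1,q]$,
\begin{itemize}
\item[(a)] $\omega\{1/(2d)\}^2\lesssim\|(\bI-\bW)\bt^{(1)}\|_K^2+K^{-2}\le\Omega(\lambda)+K^{-2}$;
\item[(b)] if $\varphi\in B^\alpha_{2,\infty}([0,1])$, then $\Omega(\lambda)\lesssim d^{-2\alpha}+K^{-3}+D_n^2$;
\item[(c)] if $K\gtrsim n^{\alpha/(2\alpha+1)}$, then $R_n^*=O(n^{-2\alpha/(2\alpha+1)})$ if and only if $\varphi\in B^\alpha_{2,\infty}([0,1])$.
\end{itemize}
\end{theorem}

With many quantile knots, optimality thus requires the quantile function of the design to be essentially as smooth as the regression function. No such requirement arises for continued equidistant knots.

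\begin{example}[Smooth random design]
Let the $x_i$ be drawn independently from a positive density $w\in\mathcal C^{q-1}([0,1])$, and condition on them. Almost surely $D_n^2=O(n^{-1}\log\log n)$. By part (b), $R_n^*\asymp n^{-2q/(2q+1)}$ whenever $K\asymp n^\kappa$ with $2q/(6q+3)\le\kappa<1/2$. The ordinary difference penalty is then rate-optimal, although it does not annihilate straight lines.
\end{example}

\begin{example}[A change in sampling frequency]
Let $w$ be a positive, non-constant step function, as when a series is recorded more often from some date onwards. Then $\varphi$ is piecewise linear and $\omega(h)\asymp h^{3/2}$ for $h\le1$. If $K/n^{3/8}\to\infty$, parts (a) and (b) give $R_n^*\asymp n^{-3/4}$ for every $q\ge2$. As part (a) involves only $\bt^{(1)}$, Lemma~\ref{lem:lower} in the appendix shows that the lower bound of Theorem~\ref{thm:2} is already attained by $f_0(x)=x$.
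\end{example}

\subsection{Preliminary scale}

Robust loss functions are commonly standardized to $\rho_{\widehat\sigma}(x)=\rho(x/\widehat\sigma)$. Let $\psi_{\widehat\sigma}$ denote the derivative of this function.

\begin{prop}
\label{prop:2}
Suppose that $\rho_\sigma$ satisfies A.3--A.4 for some $\sigma>0$ and that $\sup_x|\psi_{\widehat\sigma}(x)-\psi_\sigma(x)|=O_P(n^{-1/2})$. Then Theorems~\ref{thm:1}--\ref{thm:3} hold for the loss $\rho_{\widehat\sigma}$.
\end{prop}

The second condition holds if $\widehat\sigma-\sigma=O_P(n^{-1/2})$ and $\psi$ is bounded and Lipschitz continuous with $x\psi'(x)$ bounded. This covers the Huber, Hampel and Tukey losses.

\section{Concluding remarks}
\label{sec:4}

Whether a difference penalty is suitable for given knots can be decided by applying a Whittaker smoother to $q-1$ explicit vectors. The practical weight of the resulting defect varies. For the $40$ knots and the three test functions in the simulations of \citet{KVA20}, the term $c_4SK^{-3}$ is below $10^{-5}$, so our results cast no doubt on those comparisons. In contrast, the distortion of the boundary slope and the effect of a rough design do not disappear when knots are added. Both can be avoided by using continued equidistant knots. When unequal spacing is wanted, the penalties of \citet{WO08} and \citet{LC22} are natural alternatives, as they annihilate polynomials.

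We have not treated penalties of order $q>p$, or knots whose spacings are of different orders of magnitude. For score functions that are not Lipschitz continuous, such as that of the check loss, our lower bounds cover only the deterministic sequences $\lambda$ of Theorem~\ref{thm:1}. It would also be of interest to find the analogue of $\Omega$ for tensor product P-splines, for which a larger share of the basis meets the boundary.

\section*{Appendix: Proofs}

Let $\bB$ be the matrix with entries $B_j(x_i)$, let $\bH=n^{-1}\bB^\top\bB$ and $\bG=\xi\bH+2\lambda\bA$. Functions are identified with their vectors of values at the design points where convenient, and $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$. We put
\begin{align*}
L=K/d,\qquad\|\bv\|_\mu^2=\|\bv\|_K^2+\mu\|\bP\bv\|_K^2,\qquad\|\bv\|_G^2=\bv^\top\bG\bv .
\end{align*}
We always have $1\le L\le K$ and $L^{2q}\le\max\{1,\mu\}$, with equality in the last inequality when $\mu\le K^{2q}$. If $\mu>K^{2q}$, then $d=1$.

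For $f\in\F$ let $T_yf$ be the Taylor polynomial of degree $q-1$ at $y\in[0,1]$. By the Sobolev embedding its coefficients are bounded uniformly in $f$ and $y$. With $\tau_j=\max\{t_j,0\}$ define
\begin{align*}
\beta_j^\star=\theta_j(T_{\tau_j}f),\qquad f^\star=s_{\bb^\star},\qquad\Gamma_f(\lambda)=\|(\bI-\bW)\bb^\star\|_K^2,\qquad V_f(\lambda)=d/n+\Gamma_f(\lambda).
\end{align*}
The vector $\bb^\star$ is linear in $f$, and equals $\bt^{(r)}$ for $f(x)=x^r$ with $r<q$. Assumptions A.1--A.2 are in force in all lemmas, and constants are uniform over $f\in\F$.

\begin{lemma}
\label{lem:spline}
(a) $\|s_{\bb}\|_2\asymp\|s_{\bb}\|_n\asymp\|\bb\|_K$. Hence $K\bH\asymp\bI$ and $\|\bv\|_G\asymp\|\bv\|_\mu$.

(b) If $J$ is the interval between $y\in[0,1]$ and $\tau_j$, then
\begin{align*}
|\beta^\star_j-\theta_j(T_yf)|\lesssim(K^{-1}+|J|)^{q-1/2}\|f^{(q)}\|_{\mathcal L_2(J)} .
\end{align*}

(c) $\|f-f^\star\|_2+\|f-f^\star\|_n\lesssim K^{-q}$, $\|f-f^\star\|_\infty\lesssim K^{1/2-q}$ and $\|\Delta\bb^\star\|_K\lesssim K^{-1}$.
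\end{lemma}

\begin{proof}
(a) Let $k=\max\{j,p\}$ and let $g$ be the polynomial that agrees with $s_{\bb}$ on $I_k=[t_k,t_{k+1}]$. Then $\beta_j=\theta_j(g)$, and by scaling $|g^{(r)}(t_k)|\lesssim K^{r+1/2}\|g\|_{\mathcal L_2(I_k)}$. Thus \eqref{eq:marsden} gives $\beta_j^2\lesssim K\|s_{\bb}\|^2_{\mathcal L_2(I_k)}$, and so $\|\bb\|_K\lesssim\|s_{\bb}\|_2$. The converse follows from $s_{\bb}^2\le\sum_j\beta_j^2B_j$. Integration by parts and $\|s_{\bb}'\|_2\lesssim K\|s_{\bb}\|_2$ give
\begin{align*}
\Big|\|s_{\bb}\|_n^2-\int s_{\bb}^2w\Big|\le2D_n\|s_{\bb}\|_2\|s_{\bb}'\|_2=o(1)\|s_{\bb}\|_2^2 .
\end{align*}

(b) We have $T_{\tau_j}f-T_yf=\int_y^{\tau_j}f^{(q)}(u)(\cdot-u)^{q-1}du/(q-1)!$. By \eqref{eq:marsden}, $|\theta_j\{(\cdot-u)^{q-1}\}|\lesssim(K^{-1}+|J|)^{q-1}$ for $u\in J$. Now apply the Schwarz inequality.

(c) On $I_k$ write $f-f^\star=(f-T_{t_k}f)-\sum_j\{\beta_j^\star-\theta_j(T_{t_k}f)\}B_j$. By Taylor's theorem and (b), this is bounded by a multiple of $K^{1/2-q}\|f^{(q)}\|_{\mathcal L_2([\tau_{k-p+1},t_{k+1}])}$. Each $I_k$ has length and $Q_n$-mass $O(K^{-1})$, which yields the bounds on $f-f^\star$. Finally, $|\Delta\theta_j^{(r)}|\lesssim K^{-1}$, so (b) with $y=\tau_{j-1}$ gives $|\Delta\beta_j^\star|\lesssim K^{-1}+K^{1/2-q}\|f^{(q)}\|_{\mathcal L_2([\tau_{j-1},\tau_j])}$.
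\end{proof}

\begin{lemma}
\label{lem:diff}
(a) $L^r\|\Delta^r\bv\|_K\lesssim\|\bv\|_\mu$ for $0\le r\le q$, and $L^r\|\Delta^r\bv\|_\infty\lesssim d^{1/2}\|\bv\|_\mu$ for $0\le r<q$.

(b) $\Tr\bW\asymp\Tr\bW^2\asymp d$. For $m+2q<N$, the $(m+2q+1)$th smallest eigenvalue of $\bA$ is at least $(m/K)^{2q}$.

(c) If $\mu\le K^{2q}$ and $\|\Delta\bv\|_K\lesssim K^{-1}$, there is a vector $\be$ with $\|\bv-\be\|_K+\mu^{1/2}\|\bP\be\|_K\lesssim d^{-1}$ and $\|\bv-\be\|_\infty\lesssim d^{-1/2}$.

(d) Let $\mu\le K^{2q}$. Divide $1,\ldots,N$ into consecutive blocks of $\lceil L\rceil$ indices, the last possibly shorter, and let $\boldsymbol\Pi_m$ be the coordinate projection on the $m$th block. For some constant $a_0>0$, the spectral norm satisfies $\|\boldsymbol\Pi_m\bW\boldsymbol\Pi_{m'}\|\lesssim e^{-a_0|m-m'|}$.
\end{lemma}

\begin{proof}
(a) Let $g$ be the spline of order $q+1$ on $[q+1,N+1]$ with continued integer knots and coefficients $\bv$. Then $g^{(r)}$ has coefficients $\Delta^r\bv$, and $\int|g^{(r)}|^2\asymp\sum_j(\Delta^rv_j)^2$ as in Lemma~\ref{lem:spline}(a). On an interval of length at least $L$, the $\mathcal L_2$ norms satisfy $L^r\|g^{(r)}\|\lesssim\|g\|+L^q\|g^{(q)}\|$ \citep[Chapter 2, Section 5]{DL93}. As $L^q\|\bP\bv\|_K\le2^q\|\bv\|_\mu$, the first bound follows. For the second, apply to $\mathbf y=\Delta^r\bv$ the elementary inequality $\|\mathbf y\|_\infty^2\lesssim L^{-1}\sum y_j^2+L\sum(\Delta y_j)^2$.

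(b) Let $\bA_1$ be the matrix $\bA$ for first differences. The eigenvalues of $\bA_1^q$ are $[2\sin\{\pi k/(2N)\}]^{2q}$, $k=0,\ldots,N-1$. Rows $q+1,\ldots,N-q$ of $\bA$ and $\bA_1^q$ agree, so the difference has rank at most $2q$. The eigenvalue bound follows by interlacing, as $N\le2K$. Interlacing also shows that replacing $\bA$ by $\bA_1^q$ changes the two traces by at most $2q$. After this replacement both are of order $d$, by comparison with an integral. Since also $\Tr\bW\ge\Tr\bW^2\ge q$, the claim follows.

(c) Extend $\bv$ by constants to all integers. Let $\mathsf S$ be the backward shift, $\ell=\lceil L\rceil$ and $\mathsf M=\ell^{-1}(1+\mathsf S+\cdots+\mathsf S^{\ell-1})$, and take $\be=\mathsf M^q\bv$. Then $\bv-\be$ is the convolution of $\Delta\bv$ with at most $q\ell$ weights in $[0,1]$, and $\Delta^q\be=\ell^{1-q}(1-\mathsf S^\ell)^{q-1}\mathsf M\Delta\bv$. The bounds follow from the Young and Schwarz inequalities and $\mu\le L^{2q}$.

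(d) We use exponential weights in the manner of \citet{CT73}. For $|a|\le1$ let $\mathbf U=\mathrm{diag}(e^{aj/L})$, and let $\bP_a$ be the $(N-q)\times N$ matrix of $(1-e^{a/L}\mathsf S)^q$. Then $\mathbf U\bA\mathbf U^{-1}=\bP_{-a}^\top\bP_a$. Expanding $\{\Delta+(1-e^{a/L})\mathsf S\}^q$ and using (a), we get
\begin{align*}
\mu^{1/2}\|(\bP_a-\bP)\bv\|_K\lesssim L^q\sum_{r<q}(|a|/L)^{q-r}\|\Delta^r\bv\|_K\lesssim|a|\,\|\bv\|_\mu .
\end{align*}
For $a=\pm a_0$ with $a_0$ small enough it follows that $K^{-1}\bv^\top\mathbf U(\bI+\mu\bA)\mathbf U^{-1}\bv\ge\|\bv\|_\mu^2/2\ge\|\bv\|_K^2/2$. Hence $\|\mathbf U\bW\mathbf U^{-1}\|\le2$. Giving $a$ the sign of $m-m'$, we obtain
$\|\boldsymbol\Pi_m\bW\boldsymbol\Pi_{m'}\|\le2\|\boldsymbol\Pi_m\mathbf U^{-1}\|\,\|\mathbf U\boldsymbol\Pi_{m'}\|\lesssim e^{-a_0|m-m'|}$.
\end{proof}

The next lemma reduces the bias on $\F$ to the bias for polynomials.

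\begin{lemma}
\label{lem:bias}
(a) $\Gamma_f(\lambda)\lesssim d^{-2q}+\Omega(\lambda)$.

(b) $\Omega(\lambda)\lesssim d^{-2}$.

(c) There is a $c_0>0$ such that, for every integer $1\le m\le c_0K$, some $f\in\F$ satisfies $\Gamma_f(\lambda)\gtrsim m^{-2q}$ for all $\lambda$ with $d\le m$.

(d) Some $f\in\F$ satisfies $\|f-s_{\bb}\|_2\gtrsim K^{-q}$ for all $\bb$.
\end{lemma}

\begin{proof}
In (a) and (b) we may assume $\mu\le K^{2q}$, because otherwise $d=1$ and the left-hand sides are bounded.

(a) Let $y_m$ be the value of $\tau_j$ at the first index of the $m$th block, and let $y_{m+1}=1$ for the last block. Put $h_m^2=\int_{y_m}^{y_{m+1}}|f^{(q)}|^2$ and decompose
\begin{align*}
\boldsymbol\Pi_m(\bI-\bW)\bb^\star=\boldsymbol\Pi_m(\bI-\bW)\bt(T_{y_m}f)+\boldsymbol\Pi_m(\bI-\bW)\{\bb^\star-\bt(T_{y_m}f)\}.
\end{align*}
The matrix $\bI-\bW$ annihilates constants, and $T_{y_m}f$ has bounded coefficients. The squared norm of the first term is therefore at most a multiple of $\sum_{r=1}^{q-1}\|\boldsymbol\Pi_m(\bI-\bW)\bt^{(r)}\|_K^2$, and these bounds sum over $m$ to $\Omega(\lambda)$. For the second term, Lemma~\ref{lem:spline}(b) gives, with $l=1+|m-m'|$,
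\begin{align*}
\|\boldsymbol\Pi_{m'}\{\bb^\star-\bt(T_{y_m}f)\}\|_K\lesssim(L/K)^{1/2}(l/d)^{q-1/2}\Big(\sum_{|i-m|<l}h_i^2\Big)^{1/2}.
\end{align*}
By Lemma~\ref{lem:diff}(d), the norm of the second term is then at most a multiple of
\begin{align*}
d^{-q}\sum_{l\ge1}e^{-a_0l}\,l^{q-1/2}\Big(\sum_{|i-m|<l}h_i^2\Big)^{1/2}.
\end{align*}
As $\sum_m\sum_{|i-m|<l}h_i^2\le2lM_2^2$, Minkowski's inequality shows that the squares of these bounds sum to $O(d^{-2q})$.

(b) Since $(\bI-\bW)^2\le\mu\bA$, we have $\|(\bI-\bW)\bv\|_K\le\|\bv-\be\|_K+\mu^{1/2}\|\bP\be\|_K$ for every $\be$. Apply Lemma~\ref{lem:diff}(c) to $\bv=\bt^{(r)}$.

(c) The span of $\cos(\pi kx)$, $0\le k\le m+2q$, contains a nonzero $f$ whose $\bb^\star$ is orthogonal to the first $m+2q$ eigenvectors of $\bA$. It can be scaled so that $f\in\F$ and $\|f\|_2\gtrsim m^{-q}$. If $c_0$ is small, Lemma~\ref{lem:spline} gives $\|\bb^\star\|_K\gtrsim m^{-q}$. Now $d\le m<K$ implies $\mu\ge(K/m)^{2q}$, so that $\Gamma_f(\lambda)\ge\|\bb^\star\|_K^2/4$ by Lemma~\ref{lem:diff}(b).

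(d) Take $f$ in the span of $\cos(\pi kx)$, $0\le k\le N$, orthogonal in $\mathcal L_2$ to all $B_j$, and scale it in the same way.
\end{proof}

From now on $f=f_0$, and A.3--A.4 are assumed as well. Define
\begin{align*}
\bar\bb=\xi\bG^{-1}n^{-1}\bB^\top f_0,\qquad\bZ=n^{-1}\bB^\top(\psi(\epsilon_1),\ldots,\psi(\epsilon_n))^\top,\qquad\widetilde\bb=\bar\bb+\bG^{-1}\bZ .
\end{align*}
By Lemmas~\ref{lem:spline}(a) and \ref{lem:diff}(b),
\begin{align}
\label{eq:var}
\E\|\bG^{-1}\bZ\|_G^2=n^{-1}\E\{\psi(\epsilon_1)^2\}\Tr(\bG^{-1}\bH)\lesssim d/n .
\end{align}
The approximation of an M-type spline by a linear estimator such as $\widetilde\bb$ goes back to \citet{Cox83}. We expand around $\bar\bb$ rather than $\bb^\star$, because the penalty of $\bb^\star$ can be much larger than $R_n(\lambda)$.

\begin{lemma}
\label{lem:mean}
The function $b=f_0-s_{\bar\bb}$ satisfies $\|b\|_2^2+\|b\|_n^2\lesssim d^{-2q}+\Omega(\lambda)$. If $d>1$, then also $\|b\|_\infty\lesssim d^{-1/2}$.
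\end{lemma}

\begin{proof}
Put $\mathbf D=\xi K\bH/2\asymp\bI$. Then
\begin{align*}
\bar\bb-\bb^\star=\xi\bG^{-1}n^{-1}\bB^\top(f_0-f^\star)-(\mathbf D+\mu\bA)^{-1}\mu\bA\bb^\star .
\end{align*}
By the Schwarz inequality, the $G$-norm of the first term is $O(\|f_0-f^\star\|_n)=O(K^{-q})$. With $\mathbf e=(\bI-\bW)\bb^\star$ we have $\mu\bA\bb^\star=(\bI+\mu\bA)\mathbf e$. Up to sign, the second term is thus $\mathbf e+(\mathbf D+\mu\bA)^{-1}(\bI-\mathbf D)\mathbf e$, whose $K$-norm is $O(\|\mathbf e\|_K)$. Lemmas~\ref{lem:spline} and \ref{lem:bias}(a) give the first claim.

Next, $\bar\bb$ minimizes the nonnegative quadratic function $\xi\|f_0-s_{\bb}\|_n^2+2\lambda\bb^\top\bA\bb$, whose quadratic part is $\|\bb\|_G^2$. Hence $\|\bar\bb-\be\|_G^2$ is at most its value at $\be$. Choose $\be$ by applying Lemma~\ref{lem:diff}(c) to $\bb^\star$. Then $\|\bar\bb-\be\|_G\lesssim d^{-1}$, and Lemma~\ref{lem:diff}(a) gives $\|\bar\bb-\be\|_\infty\lesssim d^{-1/2}$. The same bound holds for $\|\be-\bb^\star\|_\infty$ and for $\|f^\star-f_0\|_\infty$.
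\end{proof}

\begin{lemma}
\label{lem:lin}
Under the conditions of Theorem~\ref{thm:1} there are, with probability tending to one, local minimizers $\widehat\bb$ of \eqref{eq:obj} with $\|\widehat\bb-\widetilde\bb\|_G^2=o_P(R_n(\lambda))$. For convex $\rho$ this holds for all global minimizers.
\end{lemma}

\begin{proof}
Write $R_n=R_n(\lambda)$. Lemma~\ref{lem:bias}(b) gives $dR_n\to0$. Fix $T>0$ and consider the ball $\|\bv\|_G\le TR_n^{1/2}$. By Lemmas~\ref{lem:diff}(a) and \ref{lem:mean} there are numbers $h_n\to0$ such that $\|b\|_\infty\le h_n$ and $\|s_{\bv}\|_\infty\le h_n$ on the ball. Put $b_i=b(x_i)$ and
\begin{align*}
F_i(t)=\int_{b_i}^{b_i-t}\{\psi(\epsilon_i+u)-\psi(\epsilon_i)\}\,du .
\end{align*}
Since $2\lambda\bA\bar\bb=\xi n^{-1}\bB^\top b$, we have
\begin{align*}
\mathcal L_n(\bar\bb+\bv)-\mathcal L_n(\bar\bb)=-\bZ^\top\bv+\frac1n\sum_{i=1}^n\big[F_i\{s_{\bv}(x_i)\}+\xi b_is_{\bv}(x_i)\big]+\lambda\bv^\top\bA\bv .
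\end{align*}
By A.3, $\E F_i(t)+\xi b_it=\xi t^2/2+o(1)|t|(|b_i|+|t|)$, uniformly in $i$ and $|t|\le h_n$. As $\|b\|_n^2\lesssim R_n$, the last two terms have expectation $\|\bv\|_G^2/2+o(R_n)$, uniformly on the ball.

On $[-h_n,h_n]$ the function $F_i$ is Lipschitz with constant $\ell_i=\esssup_{|u|\le2h_n}|\psi(\epsilon_i+u)-\psi(\epsilon_i)|$, and $F_i(0)=0$. We symmetrize with independent random signs $\varsigma_i$ and apply the contraction inequality \citep[Theorem 4.12]{LT91} conditionally on the errors. This gives
\begin{align*}
\E\sup_{\bv}\Big|\frac1n\sum_i(F_i-\E F_i)\{s_{\bv}(x_i)\}\Big|
&\le4\,\E\sup_{\bv}\Big|\frac1n\sum_i\varsigma_i\ell_is_{\bv}(x_i)\Big|\\
&\le4TR_n^{1/2}\big\{n^{-1}\E(\ell_1^2)\Tr(\bG^{-1}\bH)\big\}^{1/2},
\end{align*}
which is $o(R_n)$ by A.4. Consequently, with $\bv_0=\bG^{-1}\bZ$,
\begin{align}
\label{eq:quad}
\sup_{\|\bv\|_G\le TR_n^{1/2}}\Big|\mathcal L_n(\bar\bb+\bv)-\mathcal L_n(\bar\bb)-\tfrac12\|\bv-\bv_0\|_G^2+\tfrac12\|\bv_0\|_G^2\Big|=o_P(R_n).
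\end{align}
As this holds for every fixed $T$, it holds for some sequence $T\to\infty$. By \eqref{eq:var}, $\bv_0$ then lies in the ball of half the radius with probability tending to one. Comparison with $\bv_0$ shows that all minimizers $\widehat\bv$ over the ball satisfy $\|\widehat\bv-\bv_0\|_G^2=o_P(R_n)$. They are interior points, hence local minimizers. For convex $\rho$ the set of global minimizers is convex, contains these points and does not meet the boundary of the ball, so it lies inside the ball.
\end{proof}

For a constant $C$, call $\bb$ a $C$\textit{-solution} at $\lambda$ if
\begin{align}
\label{eq:sol}
2\lambda\bA\bb=\bZ+n^{-1}\bB^\top\mathbf y\qquad\text{for some }\mathbf y\text{ with }\|\mathbf y\|_n\le C\|s_{\bb}-f_0\|_n .
\end{align}
The vector $\widetilde\bb$ is a $\xi$-solution. If $\psi$ has Lipschitz constant $C$, then every stationary point of \eqref{eq:obj} is a $C$-solution.

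\begin{lemma}
\label{lem:lower}
Fix $C$. There are constants $c_1,c_2>0$ with the following property. Let $f_0\in\F$ and $\Lambda\subset[0,\infty)$ be deterministic sequences with $\nu:=n\inf_{\lambda\in\Lambda}V_{f_0}(\lambda)\to\infty$. Then, with probability tending to one, all $C$-solutions at all $\lambda\in\Lambda$ satisfy
\begin{align*}
\|s_{\bb}-f_0\|_2^2\ge c_1V_{f_0}(\lambda)-c_2K^{-2q}.
\end{align*}
\end{lemma}

\begin{proof}
Put $\bz=K\bZ/2$. Multiplying \eqref{eq:sol} by $K/2$ gives $\mu\bA\bb=\bz+\mathbf r$, where $\|\mathbf r\|_K\lesssim\|\mathbf y\|_n$ because $K\bH\lesssim\bI$. Since $\mu\bW\bA=\bI-\bW$, we obtain
\begin{align*}
\bW(\bz-\mu\bA\bb^\star)=(\bI-\bW)(\bb-\bb^\star)-\bW\mathbf r .
\end{align*}
By Lemma~\ref{lem:spline}, the $K$-norm of the right-hand side is at most a multiple of $\|s_{\bb}-f_0\|_2+K^{-q}$. It remains to show that, with probability tending to one,
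\begin{align}
\label{eq:unif}
\|\bW(\bz-\mu\bA\bb^\star)\|_K^2\gtrsim V_{f_0}(\lambda)\qquad\text{for all }\lambda\in\Lambda .
\end{align}

For integers $k\ge0$ with $2^k\le K^{2q}$, let $\bW_k$ and $d_k=K2^{-k/(2q)}$ be the values of $\bW$ and $d$ at $\mu=2^k$. Let $\mathcal I_0=[0,2]$ and $\mathcal I_k=[2^k,2^{k+1}]$ for $k\ge1$. For $\mu\in\mathcal I_k$ we have $\bW^2\asymp\bW_k^2$ and $d\asymp d_k$. Let $X_k=\|\bW_k\bz\|_K^2$, and let $\zeta_k$ be the $K$-norm of the orthogonal projection of $\bW_k\bz$ on the span of the fixed vector $\bW_k\bA\bb^\star$. Then, for $\mu\in\mathcal I_k$,
\begin{align}
\label{eq:block}
\|\bW(\bz-\mu\bA\bb^\star)\|_K^2\asymp\|\bW_k\bz-\mu\bW_k\bA\bb^\star\|_K^2\ge X_k-2\zeta_k^2+\tfrac12\|\mu\bW_k\bA\bb^\star\|_K^2,
\end{align}
and the last term is of exact order $\Gamma_{f_0}(\lambda)$.

The covariance matrix of $\bz$ is of exact order $(K/n)\bI$. Therefore $\E\zeta_k^2\lesssim1/n$ and, by Lemma~\ref{lem:diff}(b), $\E X_k\asymp d_k/n$. Further, $X_k$ is a quadratic form in the $\psi(\epsilon_i)$ whose matrix is positive semidefinite with spectral norm $O(1/n)$ and trace $O(d_k/n)$. The fourth moment condition thus gives $\Var X_k\lesssim d_k/n^2$. For fixed $a\in(0,1)$, the Chebyshev and Markov inequalities yield
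\begin{align*}
\Pr\big\{|X_k-\E X_k|+2\zeta_k^2>a\max(\nu,d_k)/n\big\}\lesssim\frac{1}{a^2\max(\nu,d_k)} .
\end{align*}
The $d_k$ form a geometric sequence and are at least one, so these probabilities sum to $O(\nu^{-1}\log\nu)=o(1)$. For $\lambda\in\Lambda$ with $\mu\in\mathcal I_k$ we have $\max(\nu,d_k)/n\lesssim V_{f_0}(\lambda)$. Taking $a$ small, we deduce \eqref{eq:unif} for $\mu\le K^{2q}$ from \eqref{eq:block}.

Finally, $\|\bW\bz\|_K^2$ is nonincreasing in $\mu$, so it is $O_P(1/n)$ uniformly over $\mu>K^{2q}$. In that range $\Gamma_{f_0}(\lambda)=V_{f_0}(\lambda)-1/n$ and $V_{f_0}(\lambda)\ge\nu/n$ on $\Lambda$, so \eqref{eq:unif} follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Part (a) follows from Lemmas~\ref{lem:mean} and \ref{lem:lin} and \eqref{eq:var}.

For (b), let $C_1$ be a large constant. For those $n$ with $R_n(\lambda)\le C_1K^{-2q}$, take $f_0$ from Lemma~\ref{lem:bias}(d). For the other $n$ we choose $f_0$ according to the largest of the $q+1$ terms $d/n$, $d^{-2q}$ and $\|(\bI-\bW)\bt^{(r)}\|_K^2$, $1\le r<q$. In these three cases we take, respectively, $f_0=0$, the function of Lemma~\ref{lem:bias}(c) with $m=\lceil d\rceil$, and a fixed multiple of $x^r$. In the second case $m\le c_0K$ if $C_1$ is large. In all cases $V_{f_0}(\lambda)\gtrsim R_n(\lambda)$, with a constant that does not depend on $C_1$, and $nV_{f_0}(\lambda)\ge d\to\infty$. Lemma~\ref{lem:lower} with $\Lambda=\{\lambda\}$ and $C_1$ large gives $\|s_{\widetilde\bb}-f_0\|_2^2\gtrsim R_n(\lambda)$ with probability tending to one. Lemma~\ref{lem:lin} transfers this bound to $\widehat f$.
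\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
(a) The term $d/n$ is nonincreasing in $\lambda$, and the other $q$ terms of $R_n(\lambda)$ are nondecreasing. Evaluating $R_n$ at the smallest of $q$ near-minimizers therefore shows that
\begin{align}
\label{eq:split}
R_n^*\le\inf_\lambda\{d/n+d^{-2q}\}+\sum_{r=1}^{q-1}\inf_\lambda V_{x^r}(\lambda)\le qR_n^* .
\end{align}
As $d$ ranges over $[1,K]$, the first infimum is of exact order $n^{-2q/(2q+1)}+K^{-2q}$. This gives the equivalence in \eqref{eq:best}, and Lemma~\ref{lem:bias}(b) gives the upper bound. If $R_n(\lambda)\le2R_n^*$, then $d^{-2q}\to0$ and $d\lesssim\min\{K,n^{1/3}+nK^{-2}\}\lesssim n^{1/3}$. The conditions of Theorem~\ref{thm:1} are thus satisfied.

(b) If $R_n^*\le C_1K^{-2q}$, use Lemma~\ref{lem:bias}(d). Otherwise, for large $C_1$, \eqref{eq:split} shows that either $\inf_\lambda V_{x^r}(\lambda)\gtrsim R_n^*$ for some $r$, or $n^{-2q/(2q+1)}\gtrsim R_n^*$. In the first case take a fixed multiple of $x^r$. In the second case $m=\lceil n^{1/(2q+1)}\rceil\le c_0K$, and we take the function of Lemma~\ref{lem:bias}(c). It satisfies $V_{f_0}(\lambda)\gtrsim\min\{m^{-2q},m/n\}$ for all $\lambda$. Either way $\inf_\lambda V_{f_0}(\lambda)\gtrsim R_n^*$, with a constant that does not depend on $C_1$. Since $nR_n^*\to\infty$, Lemma~\ref{lem:lower} with $\Lambda=[0,\infty)$ completes the proof.
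\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
For $\mu\le1$ we have $d=K$, and for $\mu\ge1$ Proposition~\ref{prop:1} gives $\Omega(\lambda)\asymp K^{-3}$. Considering also $\lambda=0$ and $\lambda\to\infty$, we find $\inf_\lambda\{d/n+\Omega(\lambda)\}\asymp\min\{K/n,K^{-3}+1/n\}$. Now \eqref{eq:rep} follows from \eqref{eq:best}.

Let $\eta_j=\mathring\theta_j(T_{\tau_j}f_0)$ be the analogue of $\beta_j^\star$ for continued knots. The points $\tau_j$ are the same for both kinds of knots. As $\Delta^q$ annihilates $\mathring\bt(T_yf_0)$ for every $y$, Lemma~\ref{lem:spline}(b) for continued knots gives $|\Delta^q\eta_j|\lesssim K^{1/2-q}\|f_0^{(q)}\|_{\mathcal L_2([\tau_{j-q},\tau_j])}$. Hence
\begin{align}
\label{eq:eta}
\|\bP\be\|_K\lesssim K^{-q}.
\end{align}
Only the first and last $p-2$ entries of $\bb^\star-\be$ can be nonzero. For these entries, \eqref{eq:marsden} with $y=\tau_j$ gives
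\begin{align}
\label{eq:layer}
\beta_j^\star-\eta_j=f_0'(\tau_j)\delta_j+O(K^{-2}).
\end{align}

(a) If $S>0$, then \eqref{eq:layer} and the argument for Proposition~\ref{prop:1}, applied at an end point with nonzero slope, give $\|\bA(\bb^\star-\be)\|_K\gtrsim K^{-3/2}$. By \eqref{eq:eta}, $\|\bA\be\|_K=o(K^{-3/2})$. Thus \eqref{eq:spec} yields $\Gamma_{f_0}(\lambda)\gtrsim K^{-3}$ for $\mu\ge1$, and $\inf_\lambda V_{f_0}(\lambda)\gtrsim\min\{K/n,K^{-3}\}$, with constants that now depend on $f_0$. Under \eqref{eq:window} this minimum is of larger order than both $1/n$ and $K^{-2q}$, so Lemma~\ref{lem:lower} applies.

In (b) and (c) we have $d\asymp n^{1/(2q+1)}=o(K)$ and $R_n(\lambda)\asymp d^{-2q}+K^{-3}$. The vector $\bv=\bar\bb-\be$ satisfies
\begin{align*}
\bG\bv=\xi n^{-1}\bB^\top(f_0-f^\star)+\xi\bH(\bb^\star-\be)-2\lambda\bA\be .
\end{align*}
The spline $s_{\bb^\star-\be}$ is $O(K^{-1})$, and its support has $Q_n$-mass $O(K^{-1})$. Taking the inner product with $\bv$ and using \eqref{eq:eta}, we get
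\begin{align*}
\|\bv\|_G^2\lesssim K^{-q}\|\bv\|_G+K^{-2}\|\bv\|_\infty+d^{-q}\|\bv\|_G .
\end{align*}
By Lemma~\ref{lem:diff}(a), $\|\bv\|_G\lesssim d^{-q}+d^{1/2}K^{-2}$. Together with \eqref{eq:var} and Lemma~\ref{lem:lin} this gives
\begin{align}
\label{eq:close}
\|\widehat\bb-\be\|_G=O_P(d^{-q})+o_P(K^{-3/2}).
\end{align}

(b) Under \eqref{eq:window} we have $d^{-q}=o(K^{-3/2})$, so that $\|\widehat f-f_0+s_{\bb^\star-\be}\|_2=o_P(K^{-3/2})$. By \eqref{eq:delta}, \eqref{eq:layer} and a change of scale at each end point, $(K+1)^3\|s_{\bb^\star-\be}\|_2^2\to c_pS$.

(c) For repeated knots $\widehat f\,'(0)=(p-1)(K+1)\Delta\widehat\beta_2$ and $\widehat f\,'(1)=(p-1)(K+1)\Delta\widehat\beta_N$. By Lemma~\ref{lem:spline}(b) and \eqref{eq:marsden} with $y=0$ and $y=1$, we have $(K+1)\Delta\eta_2\to f_0'(0)$ and $(K+1)\Delta\eta_N\to f_0'(1)$. Finally, Lemma~\ref{lem:diff}(a) with $r=1$ and \eqref{eq:close} give
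\begin{align*}
K\|\Delta(\widehat\bb-\be)\|_\infty\lesssim d^{3/2}\|\widehat\bb-\be\|_G=O_P(d^{3/2-q})+o_P\{(d/K)^{3/2}\}=o_P(1),
\end{align*}
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:4}]
Both $\varphi$ and its inverse are Lipschitz continuous, and $|t_j-\varphi(u_j)|\lesssim D_n=o(K^{-1})$ for $p\le j\le N+1$. This gives A.2, and also $\theta_j^{(1)}=\varphi(u_j)+O(K^{-1})$ for $p\le j\le N$.

(a) Put $\mathbf e=(\bI-\bW)\bt^{(1)}$ and $\be=\bW\bt^{(1)}$, so that $\mu\bA\be=\mathbf e$. Up to sign, the entries of $\Delta^{2q}\be$ are the entries $q+1,\ldots,N-q$ of $\bA\be$. The difference at lag $l$ is $\Delta_l=(1+\mathsf S+\cdots+\mathsf S^{l-1})\Delta$. For $l^{2q}\le\mu$ we therefore have
\begin{align*}
\|\Delta_l^{2q}\bt^{(1)}\|_K\le4^q\|\mathbf e\|_K+l^{2q}\|\bA\be\|_K\le(4^q+1)\|\mathbf e\|_K .
\end{align*}
Let $0<a\le1/(2d)$ and $l=\lfloor(K+1)a\rfloor$. If $l=0$, the integrand in the definition of $\omega$ is $O(K^{-2})$. If $l\ge1$, then $d<K$ and $l\le K/d$, so that $l^{2q}\le\mu$. For $u\in[u_j,u_{j+1})$ with $0\le u<1-2qa$, we have $j+2ql\le N$ and $\varphi(u+ia)=\theta^{(1)}_{j+il}+O(K^{-1})$ for $0\le i\le2q$. The integral is thus at most a multiple of $\|\Delta_l^{2q}\bt^{(1)}\|_K^2+K^{-2}$, which proves (a).

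(b) We may assume $\mu\le K^{2q}$. First let $g\in\mathcal L_2(\mathbb R)$ have unit norm and Fourier transform supported in $[-m,m]$, and put $g_j=g(u_j)$ for all integers $j$. We have $\|g'\|\le m$, $\|g\|_\infty\le m^{1/2}$ and
\begin{align}
\label{eq:sample}
\frac1{K+1}\sum_{j\in\mathbb Z}g_j^2\le\int g^2+\frac2{K+1}\int|gg'|\le1+\frac{2m}K .
\end{align}
We claim that the vector $\mathbf g=(g_1,\ldots,g_N)^\top$ satisfies
\begin{align}
\label{eq:band}
\|(\bI-\bW)\mathbf g\|_K\lesssim\min\{(m/d)^{q+1/2},(m/d)^{1/2}\}.
\end{align}
For $m>d$ this follows from \eqref{eq:sample}. Let $m\le d$. Applying the above bounds to the differences of $g$, we get $\|\Delta^kg\|_K\lesssim(m/K)^k$ and $\|\Delta^kg\|_\infty\lesssim m^{1/2}(m/K)^k$ for $k\le2q$, with the norms taken over all integers. Choose a sequence $\chi$ with values in $[0,1]$ that vanishes outside $\{q+1,\ldots,N\}$ and equals one at all but $O(L)$ of these indices. We require that, for $1\le k\le q$, the sequence $\Delta^k\chi$ is $O(L^{-k})$ and has $O(L)$ nonzero entries. Such a sequence is obtained by applying $\mathsf M^q$ to the indicator of a possibly empty interval. With $\mathbf y=\bP\mathbf g$,
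\begin{align*}
(\bI-\bW)\mathbf g=\mu\bW\bP^\top\{(1-\chi)\mathbf y\}+\mu\bW\bP^\top(\chi\mathbf y).
\end{align*}
Since $\|\mu^{1/2}\bW\bP^\top\|\le1$, the norm of the first term is at most a multiple of
\begin{align*}
L^q(L/K)^{1/2}m^{1/2}(m/K)^q=(m/d)^{q+1/2}.
\end{align*}
Up to a sign and a shift, $\bP^\top(\chi\mathbf y)$ is the $q$th difference of the sequence $\chi\,\Delta^qg$. By the Leibniz rule, the norm of the second term is at most a multiple of
\begin{align*}
L^{2q}\Big\{(m/K)^{2q}+\sum_{k=1}^qL^{-k}(L/K)^{1/2}m^{1/2}(m/K)^{2q-k}\Big\}\lesssim(m/d)^{q+1/2}.
\end{align*}
This proves \eqref{eq:band}.

We use three standard facts on Besov spaces \citep[see][]{Triebel83}. First, higher-order reflection followed by a cutoff extends $\varphi$ to a Lipschitz function in $B^\alpha_{2,\infty}(\mathbb R)$. Second, this space is a translation-invariant algebra for $\alpha>1/2$. Third, each of its elements is a uniformly convergent sum $\sum_{k\ge0}g_{(k)}$, where $g_{(k)}$ has Fourier transform supported in $[-2^k,2^k]$ and $\mathcal L_2$ norm at most a constant times $2^{-k\alpha}$ times the Besov norm. It follows that the functions
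\begin{align*}
\Theta_r(u)=E_r\Big\{\varphi\Big(u+\frac1{K+1}\Big),\ldots,\varphi\Big(u+\frac{p-1}{K+1}\Big)\Big\},\quad(1\le r<q),
\end{align*}
have Besov norms bounded uniformly in $K$. By \eqref{eq:band}, the vector $\boldsymbol\Theta_r$ with entries $\Theta_r(u_j)$ satisfies
\begin{align*}
\|(\bI-\bW)\boldsymbol\Theta_r\|_K\lesssim\sum_{k\ge0}2^{-k\alpha}\min\{(2^k/d)^{q+1/2},(2^k/d)^{1/2}\}\lesssim d^{-\alpha},
\end{align*}
because $1/2<\alpha<q+1/2$. The difference $\theta_j^{(r)}-\Theta_r(u_j)$ is $O(K^{-1})$ for at most $2p$ indices and $O(D_n)$ for all others. Hence $\|\bt^{(r)}-\boldsymbol\Theta_r\|_K^2\lesssim K^{-3}+D_n^2$, and (b) follows.

(c) Put $h_n=n^{-1/(2\alpha+1)}$, so that $K^{-1}\lesssim h_n^\alpha\le h_n$. If $\varphi\in B^\alpha_{2,\infty}([0,1])$, choose $\lambda$ with $d\asymp h_n^{-1}$. Then (b) gives $R_n(\lambda)\lesssim h_n^{2\alpha}$. Conversely, if $R_n^*\lesssim h_n^{2\alpha}$, then some $\lambda$ satisfies $d\lesssim h_n^{-1}$ and $\Omega(\lambda)\lesssim h_n^{2\alpha}$. By (a), $\omega(ch_n)\lesssim h_n^\alpha$ for some $c>0$ and all large $n$. Since $\omega$ is nondecreasing and $h_{n+1}/h_n\to1$, we conclude that $\omega(h)=O(h^\alpha)$.
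\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
Define $\xi$, $\bZ$ and $\widetilde\bb$ from $\rho_\sigma$. Replacing $\rho_\sigma$ by $\rho_{\widehat\sigma}$ changes $\mathcal L_n(\bar\bb+\bv)-\mathcal L_n(\bar\bb)$ by at most $O_P(n^{-1/2})\|s_{\bv}\|_n$. For fixed $T$ this is $o_P(R_n)$ on the ball in \eqref{eq:quad}, because $nR_n\ge d\to\infty$. Lemma~\ref{lem:lin} therefore remains valid. For stationary points, the bound on $\|\mathbf y\|_n$ in \eqref{eq:sol} acquires an additional term $O_P(n^{-1/2})$ that does not depend on $\lambda$ or $\bb$. The lower bound of Lemma~\ref{lem:lower} then changes by $O_P(1/n)$, which is negligible since $\nu\to\infty$. The remaining arguments are unchanged.
\end{proof}

\end{document}
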